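# Fixed-Penalty ADMM Converges on Almost Every Weakly Convex Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information bottleneck under perfect privacy is nonconvex, constrained in both blocks, and rank deficient. The standard theory of the alternating direction method of multipliers (ADMM) does not cover it, and damping the multiplier gives up exact privacy. We show that ordinary ADMM needs no smoothness, rank, polyhedrality or error-bound hypothesis outside a small set of instances. Consider arbitrary weakly convex blocks with bounded feasible sets, and vary the right-hand side and the linear cost. Outside a set whose measure is locally $O(1/\rho)$, ADMM with fixed penalty $\rho$ converges linearly to an exact KKT point from every starting point. The bound is uniform over objectives, and its order is optimal. For definable objectives, a generic linear cost alone ensures convergence, so the privacy constraint need not be perturbed. The results extend to inexact and multi-block updates.

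## I. Introduction

The information bottleneck under perfect privacy asks for a representation $U$ of a source $X$ that is informative about $Y$, has rate at most $R$, and is exactly independent of a sensitive variable $S$ [1], [2]. Independence is a linear constraint on the mechanism, which makes ADMM a natural solver. Zhong, Assaad and Sreekumar [1] pointed out the obstacle: both blocks are nonsmooth and the coupling is rank deficient, so primal steps do not control dual steps. They restore convergence by shrinking the multiplier by a factor $1-\tau$ at each iteration. The limit then has constraint residual $(\tau/\rho)\lambda^*$, which vanishes only if $\lambda^*=0$.

The same obstacle arises whenever a nonconvex problem is split into two constrained blocks. We ask whether ordinary fixed-penalty ADMM converges on such problems when nothing is assumed about their structure. We prove that it does outside a small set of instances, and we determine how small that set is.

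### A. Related work

The classical nonconvex analyses [3]–[5] require a smooth block and, for general couplings, a range condition. Most results without these hypotheses change the algorithm. The multiplier is damped in [1] and [6], and updated only at selected iterations in [7]. Zhang and Luo [8] add an averaged proximal center and obtain exact convergence for smooth objectives on polyhedra. Maia et al. [7] single out convergence of proximal ADMM with full, undamped multiplier updates as a question left open by [6].

For the unmodified method, local convergence is studied in [9]. The closest work is that of Lin, Yang, Chen and Ma [10]. Under a local error bound called graph subtransversality, they prove that cluster points of fixed-penalty ADMM are KKT points, with complexity $O(\epsilon^{-2})$. They also show that a Hölder version of that bound does not suffice. Their guarantee is conditional on an error bound for the given instance. Our main theorems assume none.

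Generic nondegeneracy of KKT points is classical [11], [12], and we use a form of it for the linear rate. It gives no bound on the required penalty, and it can fail for every linear cost when the right-hand side is fixed.

Our Lyapunov function adapts the potential of [8] to a proximal center that the algorithm never computes. The energy inequality of Appendix A is a weakly convex form of the residual monotonicity in [13]; compare [1, Proposition 1]. Appendix E uses Verdier stratifications as in [18], an argument from [19], and the finite-length method of [16].

### B. Contributions

- For any weakly convex objective with bounded feasible sets, ADMM with penalty $\rho$ converges linearly to an exact KKT point outside a set of data of measure $O(1/\rho)$ (Theorem 1). The constant depends only on coarse bounds, and the order is optimal (Proposition 3).
- For definable objectives, it suffices that either the linear cost or the right-hand side be generic (Theorem 2). This gives a convergent solver whose limit satisfies perfect privacy and the rate constraint exactly (Corollary 1).
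- Both theorems extend to inexact updates, and hence to proximal ADMM with any number of blocks and full multiplier steps (Theorem 3).
- Genericity cannot be dropped, even for a semialgebraic objective that is strongly convex on its feasible set (Proposition 4).

### C. Organization

Sections II–IV give the notation, the problem and the method. Section V proves descent and bounds the exceptional set. Section VI contains the main theorems, Section VII treats inexact updates, and Section VIII gives counterexamples. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notations

Norms are Euclidean, $\|x\|_Q^2=x^\top Qx$, and $\iota_{\mathcal C}$ is the indicator of a set $\mathcal C$. We write $e_i$ for coordinate vectors and $|\mathcal C|$ for Lebesgue measure. Cubes are compact and axis-parallel. The constant $K$ may change from line to line.

### B. Definitions

**Definition 1 (Weak convexity).** Let $L>0$. A proper lower semicontinuous function $\Psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *$L$-weakly convex* if $\Psi+\frac L2\|\cdot\|^2$ is convex.

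The subdifferential of such a function has closed graph. For $g\in\partial\Psi(w)$ and any $w'$,
$$\Psi(w')\ge\Psi(w)+\langle g,w'-w\rangle-\tfrac L2\|w'-w\|^2. \tag{1}$$
If also $g'\in\partial\Psi(w')$, then
$$\langle g-g',w-w'\rangle\ge-L\|w-w'\|^2. \tag{2}$$
The class contains every sum of a closed proper convex function and a function with Lipschitz gradient.

**Definition 2 (Definability).** *Definable* means definable in a fixed o-minimal expansion of the real field [14]. The structure $\mathbb R_{\exp}$ contains all semialgebraic functions and all entropies on finite alphabets.

Besides cell decomposition and definable choice [14], we use two results.

*Kurdyka–Łojasiewicz inequality* [15], [16]. Let $\Phi$ be definable and $C^1$, let $\Phi_0\in\mathbb R$, and fix a bounded set. There are $\epsilon>0$ and an increasing concave $C^1$ function $\varphi:(0,\epsilon)\to(0,\infty)$ such that $\varphi'(\Phi-\Phi_0)\|\nabla\Phi\|\ge1$ at all points of the set where $0<\Phi-\Phi_0<\epsilon$.

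*Verdier stratification* [17]. Given finitely many definable sets, the ambient space has a finite partition into definable $C^1$ manifolds, called strata, such that each given set is a union of strata. Moreover, suppose a point $a_0$ of a stratum $\mathcal M$ lies in the closure of another stratum $\mathcal M'$. Then, for some $K$,
$$\operatorname{dist}(h,T_{a'}\mathcal M')\le K\|a-a'\|\,\|h\| \tag{3}$$
for all $a\in\mathcal M$ and $a'\in\mathcal M'$ near $a_0$, and all $h\in T_a\mathcal M$.

## III. Problem Formulation

For finite alphabets and a Markov chain $(S,Y)\to X\to U$, the problem of [1], [2] is
$$\max_{P_{U|X}} I(U;Y)\quad\text{s.t.}\quad I(X;U)\le R,\quad I(S;U)=0. \tag{P1}$$
Put $x=p_U$ and $z=\operatorname{vec}P_{U|X}$. Marginal consistency and privacy are the equations $x=P_{U|X}p_X$ and $P_{U|X}(P_{X|S}-p_X\mathbf 1^\top)=0$. Together they have the form $Ax-Bz=0$, where $A$ has full column rank.

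We study the general family
$$\min_{w\in\mathbb R^n}\ \Psi(w)-\langle v,w\rangle\quad\text{s.t.}\quad Cw=b. \tag{P2}$$
In the two-block case, $w=(x,z)$, $\Psi(w)=F(x)+H(z)$ and $C=[A,\,-B]$.

**Assumption 1.** The function $\Psi$ is $L$-weakly convex, and there is $D$ such that $\|w\|\le D(1+\|Cw\|)$ on $\operatorname{dom}\Psi$.

This assumption is in force throughout. Its second part says that the feasible sets are bounded, and it holds whenever $\operatorname{dom}\Psi$ is bounded. Let $\mathcal O$ be the relative interior of $C\operatorname{dom}\Psi$. The condition $b\in\mathcal O$ is Slater's condition, and it holds for almost every feasible $b$.

**Definition 3 (State).** A *state* of (P2) is a triple $(w,\lambda,s)$ with
$$s\in\partial\Psi(w)-v+C^\top\lambda .$$
Its feasibility residual is $t=Cw-b$. If $s=0$ and $t=0$, then $(w,\lambda)$ is a *KKT point*.

**Remark 1.** Let $\mathcal W$ be the subspace parallel to the affine hull of $\mathcal O$. For $b\in\mathcal O$, all residuals lie in $\mathcal W$. The set $\partial\Psi(w)+C^\top\lambda$ does not depend on the component of $\lambda$ orthogonal to $\mathcal W$, and our algorithms never change that component. When analyzing states, we therefore project $C$, $b$ and $\lambda$ onto $\mathcal W$ and treat $\mathcal O$ as an open subset of $\mathbb R^m$. Measure in $b$ is taken in this space.

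## IV. Proposed Approach

Let
$$\mathcal L_\rho(x,z,\lambda)=F(x)+H(z)-\langle v,(x,z)\rangle+\langle\lambda,Ax-Bz-b\rangle+\tfrac\rho2\|Ax-Bz-b\|^2 .$$
Fix $Q_1,Q_2\succeq0$ such that $A^\top A+Q_1\succ0$ and $B^\top B+Q_2\succ0$. If $A$ and $B$ have full column rank, the choice $Q_1=Q_2=0$ gives classical ADMM.

**Algorithm 1 (ADMM).** From any $(x^0,z^0,\lambda^0)$, repeat
$$\begin{aligned}
x^{k+1}&=\arg\min_x\ \mathcal L_\rho(x,z^k,\lambda^k)+\tfrac\rho2\|x-x^k\|_{Q_1}^2,\\
z^{k+1}&=\arg\min_z\ \mathcal L_\rho(x^{k+1},z,\lambda^k)+\tfrac\rho2\|z-z^k\|_{Q_2}^2,\\
\lambda^{k+1}&=\lambda^k+\rho\,(Ax^{k+1}-Bz^{k+1}-b).
\end{aligned}$$
Both subproblems are strongly convex for large $\rho$.

The analysis compares each state with a feasible point. For $p\ge2L$ and $b\in\mathcal O$, put
$$V_p(y,b)=\min\{\Psi(w)+\tfrac p2\|w-y\|^2:\ Cw=b\},$$
and let $\pi_p(y,b)$ be the minimizer. By (2), $\pi_p(\cdot,b)$ is $2$-Lipschitz. As a Moreau envelope, $V_p(\cdot,b)$ is $C^1$ with gradient $p(y-\pi_p(y,b))$.

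The point $w$ of a state solves this problem with center $w+(s+v)/p$ and right-hand side $b+t$. Its feasible counterpart is
$$\hat w=\pi_p\big(w+(s+v)/p,\ b\big).$$

**Definition 4 (Regularity).** Let $\kappa\ge1$. A pair $(b,v)\in\mathcal O\times\mathbb R^n$ is *$\kappa$-regular* if, for every state and every $p\ge2L$,
$$p\|w-\hat w\|^2\le\kappa^2p\|t\|^2+\kappa\|t\|\,\|s\|. \tag{4}$$

We will show that a penalty of order $\kappa^2L$ suffices for $\kappa$-regular pairs, and that the remaining pairs have measure $O(\kappa^{-2})$.

## V. Convergence Analysis

We first isolate the properties of the iteration that are needed.

**Definition 5 (Dissipative sequence).** Let $c\ge1$, $\eta\ge\rho>0$ and $\nu\ge2L/\eta$. A sequence of states $(w^k,\lambda^k,s^k)_{k\ge1}$ is *dissipative* with these parameters if there are numbers $E_k\ge0$ such that
$$\max\Big\{\rho\|t^k\|^2,\ \frac{\|s^k\|^2}{\eta},\ \eta\|w^{k+1}-w^k\|^2,\ \frac{\|\lambda^{k+1}-\lambda^k\|^2}{\rho}\Big\}\le cE_k, \tag{5}$$
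$$\langle s^{k+1},w^{k+1}-w^k\rangle-\langle\lambda^{k+1}-\lambda^k,t^{k+1}\rangle\le-E_{k+1}/c, \tag{6}$$
$$\|s^{k+1}-s^k\|^2/\eta\le c\big((1+\nu)E_k-E_{k+1}\big). \tag{7}$$

**Proposition 1.** There is $c$, depending only on $A,B,Q_1,Q_2$, such that for $\rho\ge cL$, Algorithm 1 generates a dissipative sequence with $w^k=(x^{k+1},z^k)$, $\eta=\rho$ and $\nu=cL/\rho$.

Inequality (7) says that the stationarity residual changes slowly on average. It replaces the usual bound of dual steps by primal steps. See Appendix A for the proof.

Now fix cubes $\mathcal B\subset\mathcal O$ and $\mathcal V\subset\mathbb R^n$. Let $\mathcal B_r$ be the closed $r$-neighborhood of $\mathcal B$, and choose $\sigma\in(0,1]$ with $\mathcal B_{2\sigma}\subset\mathcal O$. Let $\Omega$ be the oscillation of $b\mapsto\min_{Cw=b}\Psi(w)$ on $\mathcal B_{2\sigma}$. It is finite, because this function stays within a bounded distance of the finite convex function $V_{2L}(0,\cdot)$ there.

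The *coarse data* are $n,m,L,D,\sigma$, together with upper bounds on $\Omega$ and on the norms of points of $\mathcal B$ and $\mathcal V$. For a state and $p\ge2L$, write
$$\vartheta=\|s\|+p\|w-\hat w\|.$$

**Lemma 1 (Multipliers and large residuals).** Let $(b,v)\in\mathcal B\times\mathcal V$.

1. Every state with $\|t\|\le\sigma$ satisfies $\|\lambda\|\le K(1+\|s\|)$, where $K$ depends only on the coarse data.
2. Let $0<\epsilon\le\sigma$. Then (4) holds whenever $\max\{\|t\|,\vartheta\}\ge\epsilon$, with $\kappa$ depending only on $\epsilon$ and the coarse data.

See Appendix B for the proof.

To define the Lyapunov sequence, absorb $v$ into $\Psi$ and set
$$p=\eta\sqrt\nu,\qquad y^k=w^k+\frac{s^k}p,\qquad \Lambda_k=\Psi(w^k)+\langle\lambda^k,t^k\rangle,\qquad \Theta=\frac1c+\frac1{8c\nu}.$$
Then let
$$\mathcal P_k=2V_p(y^k,b)-\Lambda_k-\|s^k\|^2/p+\Theta E_k .$$

**Lemma 2 (Descent and lower bound).** Let $(b,v)$ be $\kappa$-regular. Consider a dissipative sequence with
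$$\kappa^2\nu\eta/\rho\le(4c)^{-8}. \tag{8}$$
Then
$$\mathcal P_{k+1}\le\mathcal P_k-\frac{E_k}{2c},\qquad \mathcal P_k\ge V_p(y^k,b)\ge\Lambda_k. \tag{9}$$
Consequently, $\sum_kE_k<\infty$. The sequence $(w^k,\lambda^k)$ is bounded, its steps tend to zero, and all its accumulation points are KKT points.

See Appendix C for the proof. The next result is the central estimate of the paper.

**Proposition 2 (Size of the irregular set).** There is $K$, depending only on the coarse data, such that for every $\kappa\ge1$, all pairs in $\mathcal B\times\mathcal V$ outside a set of measure at most $K/\kappa^2$ are $\kappa$-regular.

The function $V_{2L}$ is convex in $b$, so its curvature in $b$ exceeds $\kappa^2$ only on a set of measure $O(\kappa^{-2})$. A covering argument shows that, for most $v$, every nearly stationary point is close to a point of moderate curvature. See Appendix D for the proof.

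## VI. Convergence Rate Analysis

**Theorem 1 (Linear convergence outside a set of measure $O(1/\rho)$).** Under Assumption 1, there is $K$, depending only on the coarse data and on $A,B,Q_1,Q_2$, with the following property. For every $\rho_0>0$ there is a set $\mathcal N$ with
$$|\mathcal N|\le K/\rho_0$$
such that, for every $(b,v)\in(\mathcal B\times\mathcal V)\setminus\mathcal N$, every $\rho\ge\rho_0$ and every starting point, Algorithm 1 converges R-linearly to a KKT point of (P2).

In particular, for almost every $(b,v)\in\mathcal O\times\mathbb R^n$, this conclusion holds for all sufficiently large $\rho$.

Thus, if $(b,v)$ is drawn uniformly from small cubes around the nominal data, a penalty proportional to $1/\delta$ succeeds with probability at least $1-\delta$. The constant does not depend on the kinks or faces of $\Psi$. It does grow exponentially with $n$ in our proof, and the linear rate depends on the instance.

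In (P1), perturbing $b$ would destroy privacy. For definable objectives this is unnecessary.

**Theorem 2 (One generic parameter suffices).** Suppose in addition that $\Psi$ is definable. In each of the following cases there is $\rho_0=\rho_0(b,v)$ such that, for every $\rho\ge\rho_0$ and every starting point, the iterates of Algorithm 1 have finite length and converge to a KKT point:

1. $b\in\mathcal O$ is arbitrary, and $v$ lies outside a null set depending on $b$;
2. $b\in\mathcal O$ lies outside a fixed null set, and $v$ is arbitrary.

Both theorems are proved in Appendix E.

Return to (P1), with $R>0$ and $0<\epsilon<1/|\mathcal U|$. Let $\mathcal Q$ be the convex set of mechanisms with $I(X;U)\le R$ and all entries at least $\epsilon$. Let $F$ be the indicator of the simplex, and let $H=-I(U;Y)+\iota_{\mathcal Q}$. Take $b=0$, $Q_1=0$ and $Q_2\succ0$.

**Corollary 1 (Exact privacy at a prescribed rate).** For almost every $v$, every sufficiently large $\rho$ and every starting point, Algorithm 1 converges to a point $(w^*,\lambda^*)$ whose mechanism satisfies
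$$I(S;U)=0,\qquad I(X;U)\le R .$$
Moreover, $\operatorname{dist}(0,\partial\Psi(w^*)+C^\top\lambda^*)\le\|v\|$, and $v$ may be taken arbitrarily small.

*Proof.* The function $I(U;Y)$ is smooth near the compact convex set $\mathcal Q$, so Assumption 1 holds. All data are definable in $\mathbb R_{\exp}$. The uniform mechanism, with uniform $x$, is feasible and lies in the relative interior of $\operatorname{dom}\Psi$. Hence $0\in\mathcal O$, and Theorem 2(1) applies. ∎

**Remark 2.** The floor $\epsilon$ is enforced in the subproblem, whereas [1] assumes such a bound on the iterates. Mixing with the uniform mechanism preserves privacy and does not increase the rate. The optimal value with the floor therefore tends to that of (P1) as $\epsilon\to0$.

## VII. Inexact and Multi-Block Updates

Fix $\Gamma\ge1$. Consider any sequence for (P2) satisfying
$$\begin{gathered}
\lambda^{k+1}=\lambda^k+\rho(Cw^{k+1}-b),\\
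\operatorname{dist}\Big(-\eta(w^{k+1}-w^k),\ \partial\Psi(w^{k+1})-v+C^\top\lambda^{k+1}\Big)\le\Gamma\rho\,\|w^{k+1}-w^k\|.
\end{gathered} \tag{10}$$
This is a proximal step on the augmented Lagrangian with a relative error, followed by a full multiplier step.

**Theorem 3.** If $\eta\ge\Gamma^2\rho^2/L$, then Theorems 1 and 2 hold for every sequence satisfying (10). The constant in Theorem 1 then depends only on the coarse data.

See Appendix F for the proof.

To apply this, let $\Psi(w)=f(w)+\sum_{i=1}^N\psi_i(w_i)$, where $\nabla f$ is $L$-Lipschitz and each $\psi_i$ is closed, proper and convex. Minimize the augmented Lagrangian plus $\frac\eta2\|w_i-w_i^k\|^2$ over each block in turn. Each block's optimality condition evaluates the gradient of the smooth terms at a point within $\|w^{k+1}-w^k\|$ of $w^{k+1}$. For $\rho\ge L$, condition (10) therefore holds with $\Gamma=\sqrt N(1+\|C\|^2)$.

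The same argument covers parallel updates, changing block orders and linearized updates. This answers the question recorded in [7] for almost every instance, in the regime where the proximal weight is large compared with the penalty.

## VIII. Counterexamples

In both examples, $A=B=I$ and $Q_1=Q_2=0$.

For the first, let $\rho\ge2$ and choose $\theta\in(0,\pi/4]$ with $\rho\sin^2\theta=1$. On $\mathbb R^2$, put
$$F(x)=|x_2\cos\theta-x_1\sin\theta|-\tfrac12\|x\|^2+\iota_{\{\|x\|\le4\}},\qquad H=\iota_{\{z_2=0\}}.$$
With $\mathcal B=[-1,1]^2$ and $\mathcal V=[-1,1]^4$, the coarse data $L=\sigma=1$, $D=8$ and $\Omega\le12$ do not depend on $\rho$.

**Proposition 3 (The order $1/\rho$ is optimal).** For a set of pairs $(b,v)\in\mathcal B\times\mathcal V$ of measure at least $1/\rho$, Algorithm 1 with penalty $\rho$ has a nonconvergent orbit on this instance.

For the second, write points of $\mathbb R^4$ as $(u,a)\in\mathbb C^2$. Take $b=0$, $v=0$ and
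$$F(u,a)=2|a-u^2|-|u|^2+\iota_{\{|u|^2+|a|^2\le1\}},\qquad H=\iota_{\{a=0\}}.$$
The objective equals $|u|^2$ on the feasible set. The example is modeled on programs in which no single multiplier certifies second-order optimality [22]. Nonconvergence examples also appear in [10].

**Proposition 4 (Exceptional instances exist).** This semialgebraic instance satisfies Assumption 1 with $L=6$, and $0\in\mathcal O$. For every $\rho>6$, Algorithm 1 fails to converge from every start $z^0=(u_0,0)$, $\lambda^0=(0,\mu_0)$ with $\operatorname{Im}(\mu_0\bar u_0^2)\ne0$.

Both propositions are proved in Appendix G.

## IX. Conclusion

On weakly convex problems with bounded feasible sets, the worst-case measure of data on which fixed-penalty ADMM fails is of order $1/\rho$. For definable problems satisfying Slater's condition, including the privacy problem of Corollary 1, an arbitrarily small random linear cost can replace multiplier damping and leaves the constraints exact.

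These results concern KKT points, not global minimizers, and the constants are not practical tuning rules. We have not determined whether Theorem 2(1) holds without definability.

## Appendix A: Proof of Proposition 1

Absorb $v$ into $F$ and $H$. Change variables by $(A^\top A+Q_1)^{1/2}$ and $(B^\top B+Q_2)^{1/2}$. This preserves $t$, $\lambda$ and the inner products in (6). It changes $L$ and the norms of $s$ and $w$ by factors depending only on the matrices. We may thus assume $A^\top A+Q_1=I$, $B^\top B+Q_2=I$ and $\rho\ge2L$.

For $k\ge1$, put
$$\xi^k=x^{k+1}-x^k,\quad \zeta^k=z^k-z^{k-1},\quad \delta^k=(\xi^k,\zeta^k),\quad r^k=\frac{\lambda^k-\lambda^{k-1}}\rho .$$
Then
$$t^k=r^k+A\xi^k=r^{k+1}+B\zeta^{k+1}. \tag{11}$$
The optimality conditions for $x^{k+1}$ and $z^k$ say that $(w^k,\lambda^k,s^k)$ is a state, where
$$s^k=-\rho\,(A^\top t^k+Q_1\xi^k,\ Q_2\zeta^k).$$
Let $q^k=(t^k,Q_1^{1/2}\xi^k,Q_2^{1/2}\zeta^k)$ and $E_k=\rho\|q^k\|^2$. Then $s^k=-\rho Jq^k$ for a fixed matrix $J$ with $\|J\|\le1$. By (11),
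$$\langle s^j,\delta^k\rangle-\rho\langle r^k,t^j\rangle=-\rho\langle q^j,q^k\rangle\qquad(j,k\ge1). \tag{12}$$
Taking equal indices gives (6).

Apply (2) to $H$ at $z^k,z^{k+1}$ and to $F$ at $x^{k+1},x^{k+2}$. Using (11), we obtain
$$\begin{aligned}
(1-L/\rho)\|\zeta^{k+1}\|^2&\le\langle B^\top t^k+Q_2\zeta^k,\ \zeta^{k+1}\rangle,\\
(1-L/\rho)\|\xi^{k+1}\|^2&\le\langle A^\top t^k+Q_1\xi^k-2A^\top r^{k+1},\ \xi^{k+1}\rangle .
\end{aligned}$$
These give, in turn, $\|\zeta^{k+1}\|\le2\|q^k\|$, $\|r^{k+1}\|\le3\|q^k\|$ and $\|\xi^{k+1}\|\le14\|q^k\|$. Hence $\|\delta^{k+1}\|^2\le200\|q^k\|^2$, and (5) follows.

Finally, (2) for $\Psi$ and (12) give $\rho\langle q^{k+1}-q^k,q^{k+1}\rangle\le L\|\delta^{k+1}\|^2$. Therefore
$$\frac{\|s^{k+1}-s^k\|^2}\rho\le\rho\|q^{k+1}-q^k\|^2\le\Big(1+\frac{400L}\rho\Big)E_k-E_{k+1},$$
which is (7). ∎

## Appendix B: Proof of Lemma 1

For part 1, assume $\lambda\ne0$. Let $w'$ minimize $\Psi$ subject to $Cw'=b+t-\sigma\lambda/\|\lambda\|$. By (1),
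$$\Omega\ge\Psi(w')-\Psi(w)\ge\sigma\|\lambda\|+\langle s+v,w'-w\rangle-\tfrac L2\|w'-w\|^2 .$$
Assumption 1 bounds $w$ and $w'$, so the claim follows.

For part 2, put $\hat s=s+p(w-\hat w)$, so that $\|\hat s\|\le\vartheta$. Since $b\in\mathcal O$, the sum rule [20, Theorems 6.6 and 23.8] gives $\hat\lambda$ such that $(\hat w,\hat\lambda,\hat s)$ is a state. Its feasibility residual is zero. Applying (2) to the two states gives
$$\tfrac p2\|w-\hat w\|^2\le\|\lambda-\hat\lambda\|\,\|t\|. \tag{13}$$
Suppose that
$$\|\lambda-\hat\lambda\|\le K(\kappa\vartheta+\kappa^2\|t\|). \tag{14}$$
Then (13), Young's inequality and $p\ge2L$ yield
$$p\|w-\hat w\|^2\le4K\kappa\|t\|\|s\|+(4K^2+2K/L)\kappa^2p\|t\|^2 .$$
Thus (14) implies (4), with $\kappa$ replaced by a constant multiple.

If $\|t\|\ge\epsilon$, Assumption 1 gives $\|w-\hat w\|\le K\|t\|$ directly. If $\|t\|<\epsilon\le\vartheta$, part 1 gives $\|\lambda-\hat\lambda\|\le K(1+\vartheta)\le K(1+1/\epsilon)\vartheta$. This is (14) with $\kappa=1$. ∎

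## Appendix C: Proof of Lemma 2

By (8), $\sqrt\nu\le(4c)^{-4}$, and so $p\ge\eta\nu\ge2L$. Write $\Delta$ for the increment from $k$ to $k+1$. Put $\delta=\Delta w$ and $h=w^k-\hat w^k$. By (1),
$$\Delta\Lambda\ge\langle s^k,\delta\rangle+\langle\Delta\lambda,t^{k+1}\rangle-\tfrac L2\|\delta\|^2 .$$
Using $\hat w^k$ as a trial point for $V_p(y^{k+1},b)$ gives
$$V_p(y^{k+1},b)-V_p(y^k,b)\le\langle s^k+ph,\Delta y\rangle+\tfrac p2\|\Delta y\|^2,\qquad \Delta y=\delta+\Delta s/p .$$
Let $W_k=\mathcal P_k-\Theta E_k$. Combining the two inequalities and expanding,
$$\Delta W\le\langle s^{k+1},\delta\rangle-\langle\Delta\lambda,t^{k+1}\rangle+\langle\Delta s,\delta\rangle+\big(p+\tfrac L2\big)\|\delta\|^2+2\langle h,p\delta+\Delta s\rangle .$$
Put $T=p\|\delta\|^2+\|\Delta s\|^2/p$ and $a=32c^2\sqrt\nu\le1$. The last three terms are at most $T/2$, $5T/4$ and $ap\|h\|^2+2T/a$, respectively. With (6), this gives
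$$\Delta W\le-E_{k+1}/c+ap\|h\|^2+4T/a. \tag{15}$$

By (5) and (7), $T\le2c\sqrt\nu E_k+c(E_k-E_{k+1})/\sqrt\nu$. Hence
$$\frac{4T}a\le\frac{E_k}{4c}+\frac{E_k-E_{k+1}}{8c\nu}.$$
Let $\mu=\kappa^2\nu\eta/\rho$. By (4), (5) and (8),
$$ap\|h\|^2\le32c^3(\mu+\sqrt\mu)E_k\le\frac{E_k}{4c}.$$
Substituting both bounds into (15) proves the descent inequality.

Applying (1) with $w'=\hat w^k$ gives $V_p(y^k,b)\ge\Lambda_k+\|s^k\|^2/(2p)$. Also
$$\frac{\|s^k\|^2}{2p}\le\frac{cE_k}{2\sqrt\nu}\le\Theta E_k .$$
This proves the rest of (9).

The value $V_p(y^k,b)$ is at least the optimal value of (P2), which is finite. Hence $\sum E_k<\infty$. By (5), the residuals and the steps tend to zero. Assumption 1 and Lemma 1 bound $w^k$ and $\lambda^k$. Accumulation points are KKT points because $\partial\Psi$ has closed graph. ∎

## Appendix D: Proof of Proposition 2

*a) The value function.* Write $V=V_{2L}$, $\pi=\pi_{2L}$ and
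$$g(y,b)=\nabla_yV(y,b)=2L\big(y-\pi(y,b)\big).$$
The map $g$ is $6L$-Lipschitz in $y$. The function
$$\Psi(w)+L\|w-y\|^2+L\|y\|^2=\Psi(w)+\tfrac L2\|w\|^2+\tfrac L2\|w-2y\|^2 \tag{16}$$
is convex in $(w,y)$. Hence $G(y,b)=V(y,b)+L\|y\|^2$ is convex and finite on $\mathbb R^n\times\mathcal O$. It follows that $V$ is locally Lipschitz and that $g$ is continuous [20, Theorem 25.7].

For a state, put $y=w+(s+v)/(2L)$ and call it the *center* of the state. The function (16) has the subgradient $(-C^\top\lambda,\ s+v+2Ly)$ at $(w,y)$. Therefore
$$w=\pi(y,b+t),\qquad g(y,b+t)=s+v,\qquad (s+v+2Ly,\,-\lambda)\in\partial G(y,b+t). \tag{17}$$
Consider all states with $(b,v)\in\mathcal B\times\mathcal V$, $\|t\|\le\sigma$ and $\|s\|\le1$. Choose an open ball $\mathcal Y$ containing the closed unit neighborhood of their centers. Its radius, and all constants below, depend only on the coarse data.

*b) Points of large curvature.* Let $\mathcal Z$ be the set of $(y,b)\in\mathcal Y\times\mathcal B$ such that
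$$V(y,b+\tau e_i)+V(y,b-\tau e_i)-2V(y,b)>\kappa^2\tau^2 \tag{18}$$
for some $i$ and some $\tau\in(0,\sigma]$. This set is relatively open.

For $y\in\mathcal Y$, the convex function $V(y,\cdot)$ has oscillation at most $K$ on $\mathcal B_{2\sigma}$, so it is $K$-Lipschitz on $\mathcal B_\sigma$. Along a line parallel to $e_i$, its second derivative is a positive measure of mass at most $2K$ in the interior of $\mathcal B_\sigma$.

Inequality (18) forces this measure to give mass greater than $\kappa^2\tau$ to $(b_i-\tau,b_i+\tau)$. By the weak-type Hardy–Littlewood inequality, such $b_i$ form a set of length at most $K/\kappa^2$. Fubini's theorem gives
$$|\mathcal Z|\le K/\kappa^2 .$$

*c) The exceptional pairs.* Let $\mathcal Z_b=\{y:(y,b)\in\mathcal Z\}$ and $h(y,b)=\operatorname{dist}(y,\mathbb R^n\setminus\mathcal Z_b)$. Define
$$\mathcal N_\kappa=\{(b,v)\in\mathcal B\times\mathcal V:\ \|g(y,b)-v\|<h(y,b)\text{ for some }y\}.$$
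This set is relatively open, since $g$ is continuous and $h$ is lower semicontinuous.

Fix $b$, and consider the open balls of center $y\in\mathcal Z_b$ and radius $h(y,b)$. They lie in $\mathcal Z_b$. Vitali's covering lemma gives a disjoint subfamily, with centers $y_j$ and radii $h_j$, such that every ball of the family lies in the fivefold enlargement of a selected ball.

If $(b,v)\in\mathcal N_\kappa$, it follows that $\|v-g(y_j,b)\|\le(5+30L)h_j$ for some $j$. The set of such $v$ has measure at most $(5+30L)^n|\mathcal Z_b|$. Integrating over $b$ gives $|\mathcal N_\kappa|\le K/\kappa^2$.

*d) Regularity of the other pairs.* Let $(b,v)\notin\mathcal N_\kappa$ and put $\epsilon=\sigma/(3m+3)$. By Lemma 1 and (13), it suffices to prove (14) when $0<\|t\|<\epsilon$ and $\vartheta<\epsilon$.

Let $y$ and $\hat y$ be the centers of the states $(w,\lambda,s)$ and $(\hat w,\hat\lambda,\hat s)$ from Appendix B. Then $\|y-\hat y\|\le\vartheta/L$. By (17),
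$$h(\hat y,b)\le\|g(\hat y,b)-v\|=\|\hat s\|\le\vartheta .$$
So there is $y^\circ\in\mathcal Y\setminus\mathcal Z_b$ with $\|y^\circ-\hat y\|\le\vartheta$.

Choose $\xi=(\xi_y,\xi_b)\in\partial G(y^\circ,b)$, and define the nonnegative convex function
$$\tilde G(a,u)=G(y^\circ+a,b+u)-G(y^\circ,b)-\langle\xi,(a,u)\rangle .$$
Smoothness in $y$ gives $\tilde G(a,0)\le4L\|a\|^2$. Since (18) fails at $(y^\circ,b)$, we also have $\tilde G(0,\pm\tau e_i)\le\kappa^2\tau^2$ for $0\le\tau\le\sigma$.

The point $(a,u)$ is the average of $((m+1)a,0)$ and the $m$ points $(0,(m+1)u_ie_i)$. Convexity therefore gives
$$\tilde G(a,u)\le(m+1)\big(4L\|a\|^2+\kappa^2\|u\|^2\big)\qquad\text{for }\|u\|\le3\epsilon. \tag{19}$$

Put $\tau=\|t\|+\vartheta/\kappa$. Let $\zeta\ne0$ be the $u$-component of a subgradient of $\tilde G$ at a point $(a,u)$ with $\|a\|\le(1+1/L)\vartheta$ and $\|u\|\le\|t\|$. By (19),
$$\tau\|\zeta\|\le\tilde G\big(a,\ u+\tau\zeta/\|\zeta\|\big)\le K\kappa^2\tau^2 .$$
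By (17), this applies to $\zeta=-\lambda-\xi_b$ at $(y-y^\circ,t)$, and to $\zeta=-\hat\lambda-\xi_b$ at $(\hat y-y^\circ,0)$. Hence $\|\lambda-\hat\lambda\|\le K\kappa^2\tau$, which is (14).

Every pair outside $\mathcal N_\kappa$ is thus $K\kappa$-regular. Rescaling $\kappa$ and enlarging the constant completes the proof. ∎

## Appendix E: Proofs of Theorems 1 and 2

### Proof of Theorem 1

By Proposition 1, condition (8) holds when $\rho\ge c_1\kappa^2L$, where $c_1$ depends only on the matrices. For $\rho_0<c_1L$, the theorem is trivial once $K$ is large. Otherwise take $\kappa^2=\rho_0/(c_1L)$. By Proposition 2, Lemma 2 applies for all $\rho\ge\rho_0$ outside a set of measure $K/\rho_0$.

We remove one further null set. Let
$$\mathcal T(w,\lambda)=(\partial\Psi(w)+C^\top\lambda,\ -Cw).$$
The operator $\mathcal T+LI$ is maximal monotone. By Minty's theorem, $\mathcal J=(\mathcal T+2LI)^{-1}$ is single-valued, everywhere defined and Lipschitz. So is $\mathcal S=I-2L\mathcal J$.

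By Rademacher's theorem and the area formula [21], the points where $\mathcal S$ is not differentiable or has singular derivative have a null image. Exclude all $(b,v)$ for which $(v,-b)$ lies in this image.

A state determines $q=(v+s,-b-t)+2L(w,\lambda)$, with $\mathcal J(q)=(w,\lambda)$ and $\mathcal S(q)=(v+s,-b-t)$. At the point $q^*$ determined by a KKT point, $\mathcal S$ has an invertible derivative. Thus $\|q-q^*\|\le K\|\mathcal S(q)-\mathcal S(q^*)\|$ near $q^*$. For states near that KKT point with small $s$, this gives
$$\|(w,\lambda)-(w^*,\lambda^*)\|\le K(\|s\|+\|t\|). \tag{20}$$
From here on, constants may depend on the instance and on the algorithm's parameters.

By (20), KKT points are isolated. The accumulation set of a bounded sequence with vanishing steps is connected. Lemma 2 therefore shows that $(w^k,\lambda^k)$ converges to a KKT point $(w^*,\lambda^*)$. By (5) and (20), its distance from that point is eventually at most $K\sqrt{E_k}$.

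Absorb $v$ into $\Psi$. For large $k$,
$$V_p(y^k,b)\le\Psi(w^*)+\tfrac p2\|w^*-y^k\|^2\le\Psi(w^*)+KE_k .$$
Inequality (1) at $w^*$ gives
$$\Lambda_k\ge\Psi(w^*)+\langle\lambda^k-\lambda^*,t^k\rangle-\tfrac L2\|w^k-w^*\|^2\ge\Psi(w^*)-KE_k .$$
With (9), these show that $\mathcal P_k$ decreases to $\Psi(w^*)$ and that
$$\mathcal P_k-\Psi(w^*)\le KE_k\le2cK(\mathcal P_k-\mathcal P_{k+1}).$$
Hence $\mathcal P_k-\Psi(w^*)$ decays geometrically. So do $E_k$ and the distance to $(w^*,\lambda^*)$.

For the last assertion, let $\rho_0\to\infty$ and cover $\mathcal O\times\mathbb R^n$ by countably many products of cubes. ∎

### Proof of Theorem 2

We use the notation of Appendix D. The maps $V$, $\pi$ and $g$ are definable. Call $(y_0,b)$ *calm* if, for some $K$,
$$\|\pi(y,b')-\pi(y,b)\|\le K\|b'-b\|\quad\text{for all }(y,b')\text{ near }(y_0,b). \tag{21}$$

*a) Calmness implies regularity.* Suppose that $(y_0,b)$ is calm whenever $g(y_0,b)=v$. Such $y_0$ form a compact set, because $\pi(\cdot,b)$ is bounded. Cover the corresponding points by finitely many neighborhoods on which (21) holds.

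Consider a state with $\|t\|,\vartheta<\epsilon$ and center $y$. These centers are bounded, and $g(y,b+t)=v+s$. By continuity of $g$, the point $(y,b+t)$ lies in one of the neighborhoods if $\epsilon$ is small. So $\bar w=\pi(y,b)$ satisfies $\|\bar w-w\|\le K\|t\|$.

Put $\bar s=s+2L(w-\bar w)$. Then $\bar s+v$ is a subgradient of $\Psi+\iota_{\{Cw=b\}}$ at $\bar w$. Hence $\bar w=\pi_p(\bar w+(\bar s+v)/p,\,b)$ for every $p\ge2L$.

The first argument here differs from the one defining $\hat w$ by $(1-2L/p)(w-\bar w)$. Since $\pi_p(\cdot,b)$ is $2$-Lipschitz, $\|w-\hat w\|\le3K\|t\|$. Together with Lemma 1, this shows that $(b,v)$ is $\kappa$-regular for some $\kappa$.

*b) Fixed $b$.* Take a Verdier stratification compatible with the graph of $V$ and with its part $\mathcal G_0$ over $\mathbb R^n\times\{b\}$. The set $\mathcal G_0$ is an $n$-dimensional $C^1$ manifold. For $y_0$ outside a null set, the point $a_0=(y_0,b,V(y_0,b))$ lies in an $n$-dimensional stratum $\mathcal M$, which is open in $\mathcal G_0$. A small neighborhood of $a_0$ meets only strata whose closures contain $a_0$.

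Let $(y,b')$ be a point of differentiability of $V$ near $(y_0,b)$, with $b'\ne b$. Put
$$a=(y,b,V(y,b))\in\mathcal M,\qquad a'=(y,b',V(y,b')).$$
The tangent space of the stratum through $a'$ is orthogonal to $(\nabla V(y,b'),-1)$. For any $h\in\mathbb R^n$, the vector $(h,0,\langle g(y,b),h\rangle)$ lies in $T_a\mathcal M$. The inner product of these two vectors is $\langle g(y,b')-g(y,b),h\rangle$.

Since $V$ is locally Lipschitz, (3) gives
$$\|g(y,b')-g(y,b)\|\le K\|b'-b\| .$$
Points of differentiability are dense and $g$ is continuous, so $(y_0,b)$ is calm.

The Lipschitz map $g(\cdot,b)$ sends the null set of remaining $y_0$ to a null set. Step a) applies to every $v$ outside it.

*c) Generic $b$.* Fix a bounded open ball $\mathcal Y$ and a coordinate $f$ of $\pi$. Let $\mathcal D\subset\mathcal Y\times\mathcal O$ be the open definable set on which $f$ is locally $C^1$. Its complement has dimension less than $n+m$. Put
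$$h_i(b)=\sup\{|\partial f/\partial b_i(y,b)|:(y,b)\in\mathcal D\},\qquad\sup\emptyset=0.$$

Suppose $h_i=\infty$ on a nondegenerate compact segment parallel to $e_i$. Definable choice gives a definable map $y(M,b)$, for $M>0$ and $b$ on the segment, such that $(y(M,b),b)\in\mathcal D$ and $|\partial f/\partial b_i|>M$ there.

Along the segment, the coordinates of $y(M,\cdot)$ and the function $f(y(M,\cdot),\cdot)$ are bounded uniformly in $M$. By cell decomposition, each is $C^1$ and monotone on a uniformly bounded number of pieces. The integrals of their absolute derivatives are therefore uniformly bounded. Since $\|\nabla_yf\|\le2$, the chain rule bounds $M$ times the length of the segment by a constant. This is impossible.

The definable set $\{h_i=\infty\}$ thus has empty interior and lower dimension. Definable functions are continuous off a set of lower dimension. Hence all $h_i$ are bounded near almost every $b$.

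Almost every line parallel to a $b_i$-axis meets the complement of $\mathcal D$ in finitely many points. Integrating along these lines and using continuity shows that $f(y,\cdot)$ is Lipschitz near such $b$, uniformly in $y\in\mathcal Y$.

Repeat this for all coordinates $f$ and countably many balls $\mathcal Y$. For almost every $b$, every $(y_0,b)$ is then calm, and step a) applies to every $v$.

*d) Finite length.* In both cases, Lemma 2 applies for large $\rho$. Absorb $v$ into $\Psi$, and let
$$d(y,\lambda)=\min_w\ \Psi(w)+\langle\lambda,Cw-b\rangle+\tfrac p2\|w-y\|^2 .$$
The minimizer is unique and Lipschitz in $(y,\lambda)$, so $d$ is $C^1$. At $(y^k,\lambda^k)$ the minimizer is $w^k$, the value is $\Lambda_k+\|s^k\|^2/(2p)$, and the gradient is $(s^k,t^k)$. Define the definable $C^1$ function
$$\Phi(y,\lambda,s,e)=2V_p(y,b)-d(y,\lambda)-\frac{\|s\|^2}{2p}+\Theta e^2 .$$
Along the bounded sequence $(y^k,\lambda^k,s^k,\sqrt{E_k})$, its value is $\mathcal P_k$ and its gradient is
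$$\big(s^k+2p(w^k-\hat w^k),\ -t^k,\ -s^k/p,\ 2\Theta\sqrt{E_k}\big).$$
By (4) and (5), this gradient has norm at most $K\sqrt{E_k}$.

Let $\mathcal P_\infty=\lim\mathcal P_k$. If some $\mathcal P_k$ equals $\mathcal P_\infty$, then $E_j=0$ for all $j\ge k$. Otherwise the Kurdyka–Łojasiewicz inequality, concavity and (9) give, for large $k$,
$$\varphi(\mathcal P_k-\mathcal P_\infty)-\varphi(\mathcal P_{k+1}-\mathcal P_\infty)\ge\frac{\sqrt{E_k}}{2cK}.$$
In either case, $\sum\sqrt{E_k}<\infty$. By (5), the sequence has finite length. Its limit is a KKT point by Lemma 2. ∎

## Appendix F: Proof of Theorem 3

We may assume $\rho\ge8L$. Then $\eta\ge\rho$, and $\chi=\Gamma\rho/\eta$ satisfies $\chi^2\le L/\eta\le1/64$. Put $\delta^k=w^k-w^{k-1}$. By (10), there are states with
$$s^k=-\eta\delta^k+n^k,\qquad\|n^k\|\le\chi\eta\|\delta^k\| .$$
Define
$$\bar E_k=\eta\|\delta^k\|^2+\rho\|t^k\|^2,\qquad E_k=\bar E_k-2\langle n^k,\delta^k\rangle ,$$
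so that $\frac34\bar E_k\le E_k\le\frac54\bar E_k$.

Let $\Delta\delta=\delta^{k+1}-\delta^k$. Applying (2) to consecutive states and expanding squares gives
$$E_{k+1}+\eta\|\Delta\delta\|^2\le E_k+2L\|\delta^{k+1}\|^2-2\langle n^k,\Delta\delta\rangle .$$
By Young's inequality,
$$E_{k+1}+\tfrac\eta2\|\Delta\delta\|^2\le E_k+2L\|\delta^{k+1}\|^2+2\chi^2\eta\|\delta^k\|^2. \tag{22}$$
In particular, $\bar E_{k+1}\le3\bar E_k\le4E_k$, which gives (5) with $c=4$. The left side of (6) equals $-\bar E_{k+1}+\langle n^{k+1},\delta^{k+1}\rangle$, which is at most $-E_{k+1}/4$.

Finally, by (22),
$$\frac{\|s^{k+1}-s^k\|^2}\eta\le2\eta\|\Delta\delta\|^2+4\chi^2(\bar E_k+\bar E_{k+1})\le4(E_k-E_{k+1})+32\Big(\frac L\eta+\chi^2\Big)E_k .$$
The sequence is therefore dissipative with $c=4$ and $\nu=16L/\eta$. Condition (8) holds once $\rho\ge c_1\kappa^2L$, for an absolute constant $c_1$. Appendix E uses no other property of the algorithm. ∎

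## Appendix G: Proofs of Propositions 3 and 4

### Proof of Proposition 3

Write $v=(v_x,v_z)$. Consider the pairs in $\mathcal B\times\mathcal V$ with
$$|b_2|<\tfrac12\sin\theta,\qquad|v_{x,1}+v_{z,1}+b_2\cot\theta|<\sin\theta .$$
They have measure at least $\sin^2\theta=1/\rho$.

For each such pair, $x^*=(b_2\cot\theta,b_2)$ and $z^*=x^*-b$ give a KKT point with $\lambda_1^*=-v_{z,1}$. The subgradient of the absolute value used at this point is
$$-(v_{x,1}+v_{z,1}+b_2\cot\theta)/\sin\theta\in(-1,1).$$
Near the KKT point, the $x$-update therefore stays on the line spanned by $(\cos\theta,\sin\theta)$.

Start with $z_2=0$ and $\lambda_1=\lambda_1^*$; the iteration preserves both equalities. Put $\zeta=z_1-z_1^*$ and $\mu=\lambda_2-\lambda_2^*$. The next $x$ is $x^*+\alpha(\cos\theta,\sin\theta)$, and
$$\alpha=\frac{\rho\zeta\cos\theta-\mu\sin\theta}{\rho-1},\qquad\zeta^+=\alpha\cos\theta,\qquad\mu^+=\mu+\rho\alpha\sin\theta .$$
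This linear map has determinant $1$ and trace $2-1/(\rho-1)\in[1,2)$. It is conjugate to a nontrivial rotation. Small nonzero orbits thus stay in the region where these formulas hold, and they do not converge. ∎

### Proof of Proposition 4

The function
$$|a-u^2|+|u|^2=\max_{|\omega|=1}\big\{\operatorname{Re}(\bar\omega(a-u^2))+|u|^2\big\}$$
is convex, so $F$ is $6$-weakly convex. The rest of Assumption 1 and the condition $0\in\mathcal O$ are immediate. A limit of the iteration would be a KKT point, and every KKT point has $x=0$. It suffices to show that $x^k\to0$ forces $j_0=0$, where
$$j_k=\operatorname{Im}(\mu_k\bar u_k^2).$$

The iterates have the form $x^k=(u_k,a_k)$, $z^k=(u_k,0)$ and $\lambda^k=(0,\mu_k)$. Write $u,a,\mu$ for the values at step $k+1$. The optimality conditions and the multiplier update give
$$\omega+\mu+na=0,\qquad\rho u_k=(\rho-2+n)u-2\omega\bar u,\qquad\mu_k=\mu-\rho a. \tag{23}$$
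Here $|\omega|\le2$ and $a-u^2=\gamma\omega$, with $\gamma=|a-u^2|/2$. The normal multiplier $n\ge0$ vanishes inside the unit ball.

First, $j_{k+1}=0$ implies $j_k=0$. If $u=0$, then $u_k=0$. Otherwise $\mu\in\mathbb Ru^2$, and the identity $(1+\gamma n)a=u^2-\gamma\mu$ gives $a\in\mathbb Ru^2$. Then (23) gives $\omega,\mu_k\in\mathbb Ru^2$ and $u_k\in\mathbb Ru$.

Now suppose $x^k\to0$. Then $\gamma\to0$, and eventually $n=0$ and $\omega=-\mu$, so $|\mu|\le2$. With $\alpha=1-2/\rho$ and $\beta=2/\rho$, (23) becomes
$$u_k=\alpha u+\beta\mu\bar u,\qquad\mu_k=(1+\rho\gamma)\mu-\rho u^2 .$$
Expanding gives
$$j_k=\Big[(1+\rho\gamma)(\alpha^2-\beta^2|\mu|^2)+2\rho\beta\big(\alpha|u|^2+\beta\operatorname{Re}(\bar\mu u^2)\big)\Big]j_{k+1}.$$
For $\rho>6$, we have $0\le\alpha^2-\beta^2|\mu|^2\le\alpha^2<1$. Hence $|j_k|\le|j_{k+1}|$ for all large $k$. Since $j_k\to0$, it vanishes eventually. The backward implication then gives $j_0=0$. ∎
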